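# Limits of ascending cost-sharing mechanisms for totally balanced set cover games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For infinitely many $n$, a set cover game on $n$ bidders is constructed in which every subgame has integrality gap 1, yet every deterministic ascending auction in the core recovers only an $O(1/\log n)$ fraction of the cost in the worst case. The mechanism of Devanur, Mihail and Vazirani is therefore optimal among such auctions, up to a constant factor, even when the core itself forces no loss. On the same games, which have exponentially many sets, a weakly group-strategyproof sealed-bid mechanism in the core recovers a $1-o(1)$ fraction of the cost.

*Keywords:* Cooperative games; Cost-sharing; Core; Ascending auctions; Obvious strategyproofness; Lower bounds

## 1. Introduction

A cost sharing mechanism has to meet three demands. Users should have no reason to lie, no group of them should pay more than it would cost to serve that group alone, and the payments should cover as much of the cost as possible. The second demand is the core condition. Devanur, Mihail and Vazirani [2] gave a strategyproof mechanism in the core of the set cover game that recovers a $1/H_n$ fraction of the cost, where $H_n=1+1/2+\dots+1/n$. They explained its truthfulness by comparing it with an English auction: prices only rise, and a bidder who cannot pay leaves for good.

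In the worst case the logarithm cannot be removed [10], for a reason unrelated to incentives. Core allocations are dual solutions of the covering LP, so they lose the integrality gap even when all utilities are known [1,7]. This obstacle disappears in *totally balanced* games, where every subgame has integrality gap 1. Without the core condition there is no obstacle either, since offering each bidder his incremental cost in turn recovers everything [14]. In this paper, we ask whether an auction of the English kind can do better than $H_n$ in the core of a totally balanced game.

Ascending auctions include the mechanisms of Moulin and Shenker [15] and the acyclic mechanisms of Mehta et al. [12]. The strong lower bounds of Immorlica et al. [6] concern cross-monotonic methods, and the mechanism of Ref. [2] escapes them. Dobzinski et al. [3] prove a logarithmic lower bound for truthful cost sharing, but it concerns social cost. Lower bounds for general ascending auctions are known for welfare under a feasibility constraint [4], where a tight $\Omega(\log n)$ bound for deterministic auctions was obtained recently [17]. We impose no efficiency requirement, so an auction loses nothing merely by pricing out valuable bidders. We know of no earlier superconstant lower bound on the budget balance factor of general ascending auctions in the core for games of bounded integrality gap.

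We construct a totally balanced set cover game on $n=2^{221k}$ bidders, for each $k\ge10$, with two properties.

(1) Every deterministic ascending auction in the core recovers at most a $10/k=O(1/\log n)$ fraction of the cost in the worst case. The same holds for deterministic obviously strategyproof mechanisms in the core that satisfy the participation axioms of Ref. [2].

(2) A weakly group-strategyproof sealed-bid mechanism in the core always recovers a $1-2^{-k}$ fraction of the cost.

On these games, then, the logarithmic loss is due to the ascending format. Running time plays no role: the lower bound allows unlimited computation, and we make no claim about the running time in (2). We have not optimized the constants.

The construction places the bidders in a grid. An adversary waits until the prices in the rows still in play have grown enough, and picks a few columns that witness the growth. It then takes most of these rows out of play, so that the remaining rows *encode the chosen columns*. Witnesses from successive rounds can be served together cheaply when they are linked by this code, and after $k$ rounds they form an overcharged coalition. The auction cannot use such discounts to stop early, because its prices are correlated with only a few codes.

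The idea of letting each block of a sequence encode the previous one comes from the Banach space construction of Maurey and Rosenthal [11]. Our norm on prices is modeled on the notion of a global function in Keevash et al. [8]. Fixing utilities adaptively is a standard device in lower bounds for ascending auctions.

### 1.1. Organization

Section 2 gives the definitions and the game. Section 3 proves the lower bound and extends it to obviously strategyproof mechanisms. Section 4 gives the sealed-bid mechanism and a variation in which all sets have unit cost.

## 2. The set cover game and ascending auctions

Let $N$ be a set of $n$ bidders. For a vector $x$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$.

**Definition 1 (Set cover game).** Given a family of subsets of $N$ with positive costs, $C(S)$ is the least cost of a subfamily covering $S$. The game is *totally balanced* if, for every $S$, the LP relaxation of this covering problem also has value $C(S)$.

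A mechanism maps nonnegative bids $b_i$ to a served set $A$ and payments $x_i$. All mechanisms in this paper are deterministic. A served bidder with utility $u_i$ has benefit $u_i-x_i$. We use the following conditions from Ref. [2], each required at every bid vector.

(1) *Core*: $x(S)\le C(S)$ for all $S\subseteq A$.

(2) *$\alpha$-approximate budget balance (BB)*: $C(A)/\alpha\le x(A)\le C(A)$.

(3) *No positive transfer (NPT)*: $x_i\ge0$.

(4) *Voluntary participation (VP)*: $x_i\le b_i$ on $A$, and $x_i=0$ outside $A$.

(5) *Consumer sovereignty (CS)*: all sufficiently high bids secure service, whatever the others bid.

A mechanism is *weakly group-strategyproof* if no coalition can misreport so that all its members strictly gain. In particular, it is then strategyproof.

**Definition 2 (Ascending auction).** All bidders start in the auction at price 0. In each step, a remaining bidder is offered a higher price. He accepts if it is at most his bid, and otherwise leaves. The next offer, and the decision to stop, may depend arbitrarily on the game and the replies so far. Whatever the replies, the auction stops after finitely many offers. It then serves the remaining bidders at their current prices.

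This is the clock auction format of Milgrom and Segal [13]. The set cover mechanism of Ref. [2] fits it in the following implementation. Find the set that is most cost effective for the remaining uncovered bidders, and raise its uncovered members to their equal shares divided by $H_n$. Pick the set if all accept, and recompute otherwise. The shares never decrease. By Lemmas 1 and 2 of Ref. [2], this auction is in the core and is $H_n$-approximate BB on every set cover game.

### 2.1. The game

Fix $k\ge10$, and put
$$Q=2^k,\quad \epsilon=Q^{-4},\quad B=Q^4,\quad r=Q^5,\quad V=Q^{40},\quad s=Q^{67},\quad \tau=Q^{109},\quad D=Q^{114}.$$
The grid has $s$ rows and $V$ columns, and each cell holds $D$ bidders. Thus $n=sVD=Q^{221}$. We write $\mathbf E$ for the average over rows $\omega$, and identify a set of rows with its indicator function.

A *code* is a pair $h=(t,R)$, where $1\le t\le k$ and $R$ is a list of $r$ columns, with repetitions allowed. Let $R(h)$ be the set of columns in the list. Each code will have a set of rows $Y_h$. For a set $J$ of codes, let $Y_J=\bigcap_{h\in J}Y_h$, with $Y_\emptyset$ the set of all rows.

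**Lemma 1.** *The sets $Y_h$ can be chosen so that $|\mathbf E[Y_J]-8^{-|J|}|\le Q^{-30}$ whenever $|J|\le10k$.*

**Proof.** Put each row in each $Y_h$ independently with probability $1/8$. By Hoeffding's inequality [5], a given $J$ fails with probability at most $2\exp(-2sQ^{-60})=2\exp(-2Q^7)$. The number of sets $J$ is at most
$$(2kV^r)^{10k}\le\exp(300k^2Q^5)\le\exp(Q^7).$$
So with positive probability none fails. □

Fix such a choice. Since $8^{-5k}=Q^{-15}$,
$$\tfrac12\,8^{-|J|}\le\mathbf E[Y_J]\le2\cdot8^{-|J|}\qquad\text{for }|J|\le5k.\tag{1}$$
For a function $f$ on the rows, define
$$\|f\|=\max_{|J|\le4k}\left(2^{|J|}\,\mathbf E[f^2Y_J]\right)^{1/2}.$$
This is a norm, and it is monotone on nonnegative functions. Taking $J=\emptyset$ gives $\mathbf E[f]^2\le\mathbf E[f^2]\le\|f\|^2$. By (1), $\|1\|=1$.

A *history* is a sequence of codes $h_1,\dots,h_j$, with $0\le j\le k$, in which $h_t$ has first coordinate $t$. Its *live* rows after round $t$, and the rows *closed* in round $t$, are
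$$L_t=Y_{\{h_1,\dots,h_t\}},\qquad W_t=L_{t-1}\setminus L_t.$$

A *table* $y$ assigns a nonnegative integer $y(\omega,v)$ to each cell. Write $y(i)$ for the entry in the cell of bidder $i$, and $y(S)=\sum_{i\in S}y(i)$. For a set $R$ of columns, let $y_R(\omega)=\max_{v\in R}y(\omega,v)$. We write $y_{[V]}$ when $R$ contains all columns.

**Definition 3.** A table $y$ is *admissible* if
$$\mathbf E[y_{[V]}]\le8\tag{2}$$
and, for every history of length $k$,
$$\sum_{t=1}^k\|y_{R(h_t)}\,L_{t-1}\|\le8.\tag{3}$$
Let $P$ be the finite set of admissible tables, and let $F(S)=\max_{y\in P}y(S)$. In the game $G_k$, every nonempty $S\subseteq N$ is available as a set, at cost $\tau+F(S)$.

**Lemma 2.** *The game $G_k$ is totally balanced, and $C(S)=\tau+F(S)$ for all nonempty $S$.*

**Proof.** Choose $y\in P$ with $y(S)=F(S)$. Give each $i\in S$ the dual value $y(i)$, and add $\tau$ to one of these values. Any set $S'$ receives at most $\tau+y(S')\le\tau+F(S')$ in total. So this is a feasible dual solution of value $\tau+F(S)$. The set $S$ is itself a cover of that cost. □

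We record one consequence of (2). If $X$ has at most $\delta VD$ bidders in each row, then
$$C(X)\le\tau+\delta VD\cdot8s=\tau+8\delta n.\tag{4}$$

## 3. The lower bound

Suppose that an ascending auction for $G_k$ is in the core and is $\alpha$-approximate BB, with $\alpha<k/10$. We answer its offers so as to reach a contradiction.

### 3.1. The adversary

The adversary keeps a price $p_i$ for every bidder, including those who have left. The *level* of a row is the $(\epsilon VD)$-th largest price in it. Let $\pi(\omega)$ be $\alpha$ times the level of row $\omega$. A cell is *rich* if at least $\epsilon D/2$ of its bidders have prices at or above the level of its row.

**Lemma 3.** *For any prices, some list of $r$ columns contains a rich cell of every row.*

**Proof.** Each row has at least $\epsilon VD$ bidders at or above its level. Cells that are not rich hold at most $\epsilon VD/2$ of them, so the row has at least $\epsilon V/2$ rich cells. A uniformly random list fails for some row with probability at most $s(1-\epsilon/2)^r\le Q^{67}e^{-Q/2}<1$. □

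A round ends when $\pi$ reaches norm 1 on the live rows. The list from Lemma 3 then determines which rows stay live. Bidders in the newly closed rows refuse all further increases, unless they lie in one of the columns chosen so far.

**Algorithm 1** (*The adversary*).

```
j ← 0;  p_i ← 0 and u_i ← ∞ for all i
on an offer of price q to bidder i:
    raise p_i continuously until p_i = min(q, u_i);
    at each instant of this rise, including the last:
        while j < k and ‖π L_j‖ = 1 do
            j ← j + 1;  π_j ← π;
            choose a list R by Lemma 3;  h_j ← (j, R);
            for each bidder i' with row in W_j and
                    column outside R(h_1) ∪ ... ∪ R(h_j):
                u_i' ← p_i';
    accept if p_i = q, and refuse otherwise
```

The value $u_i$ may become finite during the rise, which then stops. Each utility is set at most once. It is at least every offer that the bidder accepts, and below any offer that he refuses. When the auction ends, replace $\infty$ by a number above all the offers. The run is then exactly the run on the bids $u$, so its outcome is in the core and is $\alpha$-approximate BB.

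Levels are continuous in the prices, and the live rows only shrink. Hence $\|\pi L_j\|\le1$ as long as $j<k$.

Before analyzing the run, we need three facts about the norm. The first says that prices recorded in different rounds do not accumulate.

**Lemma 4.** *Consider a history of length $j$. If $0\le f\le B$, $\|fL_j\|\le1$, and $\|fW_t\|\le1$ for all $t\le j$, then $\|f\|\le\sqrt2$.*

**Proof.** For this proof put $W_{j+1}=L_j$. Fix $J$ with $|J|\le4k$, and let $J_t=J\cup\{h_1,\dots,h_{t-1}\}$. The sets $W_t$ partition the rows and $W_t\subseteq L_{t-1}$, so
$$\mathbf E[f^2Y_J]=\sum_{t=1}^{j+1}\mathbf E[f^2W_tY_{J_t}].$$
The $t$-th term is at most $2^{-|J_t|}$. If $|J_t|\le4k$, this follows from the hypothesis. Otherwise $4k<|J_t|\le5k$, and (1) bounds the term by $2B^28^{-|J_t|}\le2^{-|J_t|}$.

Let $t\le j$. If $h_t\in J$, the $t$-th term vanishes, because $W_t$ is disjoint from $Y_{h_t}$. If $h_t\notin J$, then $|J_{t+1}|=|J_t|+1$. So the nonzero terms have distinct values of $|J_t|$, all at least $|J|$. Their sum is at most $2\cdot2^{-|J|}$. □

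Call a code $h$ *bad* for $f$ if there is a set $J$ with $h\notin J$ and $|J|<5k$ such that
$$\mathbf E[f^2Y_JY_h]>\tfrac18\,\mathbf E[f^2Y_J]+Q^{-6}.$$
Otherwise call it *good*.

**Lemma 5.** *If $0\le f\le2B$, fewer than $Q^{30}$ codes are bad for $f$.*

**Proof.** Suppose not, and take $Q^{30}$ bad codes $h$, with corresponding sets $J_h$. Put $g_h=Y_{J_h}(Y_h-\frac18)$ and $g=\sum_hg_h$. Then $\mathbf E[f^2g]>Q^{24}$.

Consider an ordered pair $(h,h')$ with $h\notin J_{h'}\cup\{h'\}$, and let $I=J_h\cup J_{h'}$. Then
$$g_hg_{h'}=\left(Y_h-\tfrac18\right)\left(Y_{I\cup\{h'\}}-\tfrac18Y_I\right).$$
The set $I\cup\{h'\}$ has fewer than $10k$ codes and does not contain $h$. Expand the product and apply Lemma 1. The main terms cancel, leaving
$$\mathbf E[g_hg_{h'}]\le(9/8)^2Q^{-30}\le2Q^{-30}.$$
There are at most $5kQ^{30}$ other ordered pairs, and each contributes at most 1. Hence $\mathbf E[g^2]\le(5k+2)Q^{30}$. By the Cauchy–Schwarz inequality,
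$$Q^{48}<\mathbf E[f^4]\,\mathbf E[g^2]\le16(5k+2)Q^{46},$$
which is false for $k\ge10$. □

It follows that constraint (3) is harmless once a few columns are ignored.

**Lemma 6.** *Let $f$ be integer valued, with $0\le f\le2B$ and $\|f\|\le7/2$. There is a set $Z$ of at most $Q^{35}$ columns such that the following table is admissible:*
$$y(\omega,v)=\begin{cases}f(\omega),&v\notin Z,\\0,&v\in Z.\end{cases}$$

**Proof.** Let $Z$ be the union of $R(h)$ over the bad codes $h$. Lemma 5 bounds its size. Constraint (2) holds because $\mathbf E[f]\le\|f\|$.

Fix a history of length $k$. If $h_t$ is bad, the $t$-th term of (3) is zero. If $h_t$ is good, let $I$ be the set of good codes before it, and let $m=|I|$. The $t$-th term is then at most $\|fY_I\|$.

Take any $J$ with $|J|\le4k$. Start from $J\setminus I$ and add the codes of $I$ one at a time. All these sets have fewer than $5k$ codes, and each added code is good. Therefore
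$$\mathbf E[f^2Y_JY_I]\le8^{-m}\,\mathbf E[f^2Y_{J\setminus I}]+2Q^{-6}.$$
Multiply by $2^{|J|}$, which is at most $2^m2^{|J\setminus I|}$ and also at most $Q^4$. This gives $\|fY_I\|^2\le4^{-m}\|f\|^2+2Q^{-2}$, so
$$\|fY_I\|\le2^{-m}\|f\|+2/Q.$$
Different good codes of the history have different values of $m$. The sum in (3) is thus at most $2\|f\|+2k/Q\le8$. □

We return to the run. Let $(A,x)$ be its outcome, so that $x_i=p_i$ for $i\in A$.

**Lemma 7.** *The adversary completes all $k$ rounds.*

**Proof.** Suppose the auction stops with $j<k$. Let $\bar\pi$ equal $\pi_t$ on $W_t$ for $t\le j$, and equal the final $\pi$ on $L_j$. Each of these $j+1$ pieces has norm at most 1, so $\mathbf E[\bar\pi^2]\le k$. Put
$$f=\lceil\min(\bar\pi,B)\rceil+1.$$
Lemma 4, applied to $\min(\bar\pi,B)$, gives $\|f\|\le\sqrt2+2<7/2$. Take $Z$ and $y$ from Lemma 6.

Let $X$ consist of the served bidders who either lie in a column of $Z\cup R(h_1)\cup\dots\cup R(h_j)$, or have $\alpha x_i>\bar\pi(\omega)$, where $\omega$ is their row. There are at most $Q^{35}+kQ^5\le\epsilon V$ such columns. Outside these columns, no price has changed since the value of $\bar\pi$ in its row was recorded. So the second condition adds fewer than $\epsilon VD$ bidders per row.

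Thus $X$ has at most $2\epsilon VD$ bidders per row. By the core condition, (4) and $\tau\le\epsilon n$,
$$\alpha x(X)\le\alpha(\tau+16\epsilon n)\le2k\epsilon n.$$
A bidder $i\in A\setminus X$ in row $\omega$ satisfies
$$\alpha x_i\le\bar\pi(\omega)\le\min(\bar\pi(\omega),B)+\frac{\bar\pi(\omega)^2}{B}\le y(i)-1+\epsilon\,\bar\pi(\omega)^2.$$
Summing, and using $|X|\le2\epsilon n$ and $\mathbf E[\bar\pi^2]\le k$, we get
$$\alpha x(A)\le y(A)-|A|+(3k+2)\epsilon n.$$
Every bidder in a row of $L_j$ is served. By (1),
$$|A|\ge\tfrac12\,8^{-(k-1)}n=4Q\epsilon n>(3k+2)\epsilon n.$$
Hence $\alpha x(A)<y(A)\le C(A)$, contradicting $\alpha$-approximate BB. □

**Lemma 8.** *There is a coalition $K\subseteq A$ with $\alpha x(K)\ge k\tau$ and $C(K)\le10\tau$.*

**Proof.** By Lemma 7, $\|\pi_tL_{t-1}\|=1$ for each $t\le k$. Let $J_t$ attain the maximum defining this norm, and put
$$w_t=\frac{2^{|J_t|}}{s}\,\pi_t\,L_{t-1}Y_{J_t}.$$
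By the choice of $J_t$ and the Cauchy–Schwarz inequality,
$$\sum_\omega w_t(\omega)\pi_t(\omega)=1,\qquad\sum_\omega w_t(\omega)g(\omega)\le\|gL_{t-1}\|\quad\text{for all }g\ge0.\tag{5}$$
Also $\sum_\omega w_t(\omega)^2=2^{|J_t|}/s\le1$, so $w_t\le1$.

For each $t$ and each $\omega\in L_{t-1}$, choose a cell of row $\omega$, with column in $R(h_t)$, that was rich at the end of round $t$. Row $\omega$ is not closed before round $t$, so the bidders of this cell never refuse an offer. At least $\epsilon D/2\ge k\tau$ of them are therefore served with $\alpha x_i\ge\pi_t(\omega)$. Put $\lceil\tau w_t(\omega)\rceil\le\tau$ of these bidders in $K$. A cell is used at most once for each $t$, so all the chosen bidders can be taken distinct.

The first part of (5) gives $\alpha x(K)\ge k\tau$. For any admissible $y$, the second part of (5), together with (2) and (3), gives
$$y(K)\le\sum_{t=1}^k\sum_\omega(\tau w_t(\omega)+1)\,y_{R(h_t)}(\omega)\le8\tau+8ks\le9\tau.$$
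So $C(K)\le10\tau$. □

The core condition for $K$ now gives $k\tau\le10\alpha\tau$, contrary to $\alpha<k/10$. With Lemma 2, we have proved the following.

**Theorem 9.** *For every $k\ge10$, $G_k$ is a totally balanced set cover game on $n=2^{221k}$ bidders. If a deterministic ascending auction for $G_k$ is in the core and is $\alpha$-approximate BB, then*
$$\alpha\ge\frac{k}{10}=\frac{\log_2n}{2210}.$$

This matches the factor $H_n$ of Ref. [2] up to a constant.

### 3.2. Obviously strategyproof mechanisms

The bound does not depend on the details of Definition 2. It holds for the incentive notion of Li [9], which we use in the following form.

**Definition 4.** A *protocol* is a rooted tree with no infinite path. Each node $\nu$ carries a product $\prod_iU_i(\nu)$ of nonempty sets of utilities, equal to $[0,\infty)^n$ at the root. Each internal node belongs to one bidder $i$. Its children partition $U_i(\nu)$ and leave the other factors unchanged. Each leaf carries an outcome.

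The protocol is *obviously strategyproof (OSP)* if the following holds whenever $u,u'\in U_i(\nu)$ go to different children of a node $\nu$ of bidder $i$. For all $b_{-i},b'_{-i}\in U_{-i}(\nu)$, a bidder with utility $u$ benefits at least as much from the outcome at $(u,b_{-i})$ as from the outcome at $(u',b'_{-i})$.

An OSP mechanism is strategyproof. The next lemma is a version of Li's characterization of OSP mechanisms by personal-clock auctions. We prove the form that we need.

**Lemma 10.** *If an OSP mechanism is in the core and satisfies NPT, VP and CS, then there is an ascending auction all of whose outcomes are outcomes of that mechanism.*

**Proof.** Choose $\bar u$ above every $C(\{i\})$ and high enough to secure service for every bidder. When $\bar u\in U_i(\nu)$, let $m_i(\nu)$ be the infimum of the payment of $i$ at $(\bar u,b_{-i})$ over $b_{-i}\in U_{-i}(\nu)$. It lies in $[0,\bar u)$ and cannot decrease down the tree.

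The auction walks down the tree. It gives each bidder who has left a stand-in utility in $U_i(\nu)$, with which he is unserved for every $b_{-i}\in U_{-i}(\nu)$. For each remaining bidder it maintains $\bar u\in U_i(\nu)$, a price $p_i\le m_i(\nu)$, and one of two conditions:

(a) $U_i(\nu)\supseteq(p_i,\infty)$;

(b) bidder $i$ pays exactly $p_i$ at $(\bar u,b_{-i})$ for every $b_{-i}\in U_{-i}(\nu)$.

At the root, (a) holds with $p_i=0$. Moves of other bidders preserve all these properties. At a node of a bidder who has left, follow his stand-in.

At a node of a remaining bidder $i$, let $m=m_i(\nu)$. If $m>p_i$, then (a) holds, and we offer him $m$. If he refuses, choose any $u\in(p_i,m)$ as his stand-in and follow it. He is never served with this stand-in. Otherwise, by VP, a bidder with utility $\bar u$ could pay less than $m$ by reporting $u$.

If he accepts, or no offer was needed, then $p_i=m$, and we follow $\bar u$. Condition (b), if it held, still holds. Suppose this move destroys (a). Then some $u>m$ separates from $\bar u$ at $\nu$. By imitating $\bar u$, utility $u$ could obtain a benefit arbitrarily close to $u-m>0$. So OSP forces $u$ to be served at a price at most $m$ for every $b_{-i}\in U_{-i}(\nu)$. Applying OSP to $\bar u$ shows that $\bar u$ also always pays at most $m$. Hence (b) holds.

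At a leaf, exactly the remaining bidders are served. Each pays at least $p_i$. Each also pays at most $p_i$, by VP in case (a) and directly in case (b). □

Combining Lemma 10 with Theorem 9 gives:

**Theorem 11.** *If a deterministic OSP mechanism for $G_k$ satisfies NPT, VP and CS, is in the core, and is $\alpha$-approximate BB, then $\alpha\ge k/10$.*

## 4. Sealed bids

An ascending auction must price the witnesses before it learns which rows stay live. A mechanism that sees all the bids at once can instead look for market-clearing prices.

### 4.1. The mechanism

One bidder, the *sponsor*, pays the fixed cost $\tau$. The others face one price per cell. Clearing the market may call for a fractional number of bidders in each cell, but the loss from rounding is small compared with $\tau$.

Let $\hat P$ be the convex hull of $P$, with coordinates indexed by cells $c$. By (2), the entries of any $y\in\hat P$ sum to at most $\Lambda=8sV$. Put $\gamma=\Lambda^{-2}$. For a set $N'$ of bidders, the function
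$$\Phi(y)=\sum_{i\in N'}\min(b_i,y(i))-\frac\gamma2\sum_cy_c^2$$
is strictly concave, so it has a unique maximizer on $\hat P$.

A point maximizes a finite concave function on a polytope if and only if some supergradient there lies in the normal cone [16]. Thus $y\in\hat P$ is the maximizer if and only if some vector $z$ satisfies
$$|\{i\in N'\cap c:b_i>y_c\}|\le z_c\le|\{i\in N'\cap c:b_i\ge y_c\}|\quad\text{for every cell }c,\tag{6}$$
$$(z-\gamma y)\cdot(y'-y)\le0\quad\text{for every }y'\in\hat P.\tag{7}$$

**Algorithm 2** (*Sealed-bid mechanism for $G_k$*).

```
scan the bidders in a fixed order for the first bid of at least τ;
if there is none, serve nobody and stop;
serve this bidder (the sponsor) at price τ, and reject all earlier ones;
N' ← the bidders after the sponsor;
find the maximizer y of Φ, and a vector z satisfying (6) and (7);
in each cell c, serve the ⌊z_c⌋ highest bidders of N' at price y_c
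```

Ties and the choice of $z$ are resolved by any fixed rule. By (6), every bidder of $N'$ who bids above his cell's price is served, and none who bids below it is served. So NPT and VP hold. Since $\Lambda<\tau$, any bid of at least $\tau$ secures service, which gives CS.

**Lemma 12.** *The mechanism is in the core, and $x(A)\ge(1-1/Q)\,C(A)$.*

**Proof.** We may assume $A\ne\emptyset$. Since $y\in\hat P$, every nonempty $S\subseteq A$ has $x(S)\le\tau+y(S)\le C(S)$.

Let $y'\in P$. The sponsor contributes at most $\Lambda$ to $y'(A)$. By (7),
$$y'(A)\le\Lambda+z\cdot y'\le\Lambda+z\cdot y+\gamma\,y\cdot y'\le\sum_c\lfloor z_c\rfloor y_c+2\Lambda+1.$$
Hence $C(A)\le x(A)+2\Lambda+1$. Finally, $2\Lambda+1\le\tau/Q\le C(A)/Q$. □

**Lemma 13.** *The mechanism is weakly group-strategyproof.*

**Proof.** Suppose a coalition changes the bids from $u$ to $b$, and all its members strictly gain. Truthful benefits are nonnegative, so under $b$ each member is served at a price below his utility.

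The two scans for a sponsor agree. Otherwise, the first bidder at whom they differ is a member. Under $b$ he is either rejected, or charged $\tau>u_i$, and both are impossible. So the sponsor and $N'$ are the same in both runs, and all members lie in $N'$.

Let $(y,z)$ be the pair used under $b$. Every bidder of $N'\cap c$ with $u_i>y_c$ is served under $b$, whether he is a member or not. So there are at most $z_c$ of them. The set of bidders at or above $y_c$ is the same under $u$ and $b$. Thus $(y,z)$ also satisfies (6) and (7) for $u$.

By uniqueness, the truthful run uses the same prices $y$. Each member has $u_i>y(i)$, so he is served there at the same price. This contradicts his gain. □

The two lemmas give:

**Theorem 14.** *On $G_k$, the mechanism of Algorithm 2 is weakly group-strategyproof, satisfies NPT, VP and CS, lies in the core, and recovers at least a $1-2^{-k}$ fraction of the cost.*

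### 4.2. Variation with unit costs

The separation does not rely on the sets having different costs, if we allow a constant integrality gap. Let $G'_k$ have the same bidders as $G_k$. Its sets are the nonempty $S$ with $F(S)\le\tau$, each of cost 1.

**Theorem 15.** *Every subgame of $G'_k$ has integrality gap at most 3. Every deterministic ascending auction for $G'_k$ that is in the core and is $\alpha$-approximate BB has $\alpha\ge k/40$. Some weakly group-strategyproof mechanism for $G'_k$ satisfies NPT, VP and CS, is in the core, and is 5-approximate BB.*

**Proof.** For nonempty $S$, let $C'(S)$ and $\mathrm{LP}'(S)$ be the integral and fractional covering costs. Each $y/\tau$ with $y\in P$ is dual feasible, and $\mathrm{LP}'(S)\ge1$. So $\mathrm{LP}'(S)\ge\max(1,F(S)/\tau)$.

Split $S$ into $m=\max(1,\lceil2F(S)/\tau\rceil)$ parts, dividing each cell as evenly as possible. On each part, $F$ is at most $F(S)/m+\Lambda\le\tau$. Hence $C'(S)\le1+2F(S)/\tau\le3\,\mathrm{LP}'(S)$. The same bounds give
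$$\frac{C(S)}{2\tau}\le C'(S)\le\frac{2C(S)}{\tau}.$$

Take an $\alpha$-approximate BB ascending auction in the core of $G'_k$, and multiply all prices by $\tau/2$. The result is in the core of $G_k$ and is $4\alpha$-approximate BB. So $\alpha\ge k/40$ by Theorem 9.

For the last claim, run Algorithm 2 on the bids multiplied by $2\tau$, and divide its payments by $2\tau$. The result is in the core of $G'_k$ and recovers at least a $(1-1/Q)/4\ge1/5$ fraction of the cost. □

Note that our games have exponentially many sets, and we do not claim an $\Omega(\log n)$ bound for games with polynomially many. The adversary is adaptive, so the proof does not cover randomized auctions that recover the cost only in expectation. We also leave open whether some totally balanced games force a superconstant loss on all strategyproof mechanisms in the core.
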